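\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Robust Moment-Based Estimation in Polynomial Time\\ when Outliers Pass Through the Noise}
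\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noisy observations $y=x+\xi$ in $\R^d$, where $\xi$ is standard Gaussian and the law of the signal $x$ is arbitrary. This describes data in which any fraction of the signals are replaced by outliers before the noise is added. We give a moment-based algorithm that runs in time polynomial in $d$ and $1/\alpha$ and returns at most $2/\alpha$ points. Every ball of radius $r$ that holds an $\alpha$-fraction of the signals lies within $O(r+\sqrt{\log(1/\alpha)})$ of one of them. We show that the logarithmic term is optimal at polynomial sample size. The previous polynomial-time error was a fixed power of $1/\alpha$, which statistical query algorithms cannot improve when outliers are inserted after the noise. The main tool is a reweighting primitive that compresses moment tensors of logarithmic order to polynomial size, with no rank or tail assumption. We also obtain a denoiser that is valid for every signal law, and a density estimator with squared Hellinger error arbitrarily close to the contamination fraction $\eps$. The latter learns heteroscedastic Gaussian mixtures of bounded rank in time polynomial in the number of components, with no separation and no initialization.
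\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivations}

Moments are well suited to noisy data, because known additive noise can be removed from them exactly. They are also easily distorted by outliers. Zhang and Singer \cite{ZS} address both issues by spectrally reweighting the gradients of a moment-matching objective. Their main application is a mixture of low-rank Gaussians observed in known Gaussian noise, for which the moment tensors never have to be formed \cite{ZMXS}. Their guarantee is local: it assumes that the optimizer ends in a small neighborhood of the truth.

The global question is whether the components can be found from scratch, in time polynomial in the dimension and in their number, when a constant fraction of the data is corrupted. With many components, each one is outnumbered by the outliers. Finding a component of mass $\alpha$ is then the problem of \emph{list-decodable mean estimation} \cite{CSV}. For a unit-variance Gaussian component, known polynomial-time algorithms have error $\alpha^{-\gamma}$ for a constant $\gamma>0$, and polylogarithmic error takes quasi-polynomial time \cite{DKS,KSS}. A statistical query lower bound \cite{DKS} indicates that this is unavoidable if the adversary acts after the noise, as it does in \cite{ZS}.

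In many applications, however, the noise comes from the instrument. A wrongly picked particle in a cryo-electron micrograph may show anything, but it is as noisy as a correct one. This suggests reversing the order of noise and contamination.

\begin{model}[Latent contamination model]\label{model}
Let $\Gamma$ be an arbitrary probability measure on $\R^d$. We observe independent copies of
\[
y=x+\xi,\qquad x\sim\Gamma,\quad \xi\sim\cN(0,I)\text{ independent of }x .
\]
We call $\Gamma$ an \emph{$\eps$-contamination} of a target law $\Gamma^\star$ if $d_{\rm TV}(\Gamma,\Gamma^\star)\le\eps$.
\end{model}

A known positive definite noise covariance reduces to this case by whitening. The outliers may be unbounded, may have no moments, and may form the majority. We show that in this model the quasi-polynomial barrier disappears.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Algorithm \ref{alg:compress}: a reweighting primitive for high-order moments.}
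For every $\Gamma$, Theorem \ref{thm:compress} constructs $(e^t/\eta)^{O(1)}$ explicit features that reproduce the kernel $\ip{u}{z}^t$ to accuracy $\eta$ on the part of $\Gamma$ inside a prescribed ball. The algorithm is not told which observations come from that ball.

\item \textbf{Algorithm \ref{alg:list}: list decoding with optimal error in polynomial time.}
Theorem \ref{thm:list}, our main result, computes in time $(d/\alpha)^{O(1)}$ a list $\cL$ of at most $2/\alpha$ points with
\[
\Gamma(B(\mu,r))\ge\alpha\quad\Longrightarrow\quad \dist(\mu,\cL)\le C\big(r+\sqrt{\log(1/\alpha)}\big).
\]
Theorem \ref{thm:denoise} turns this into a denoiser that adapts to $r$. Theorem \ref{thm:lower} shows that no method with polynomially many observations can improve the order of the logarithmic term.

\item \textbf{Algorithm \ref{alg:density}: global estimation of mixtures.}
Theorem \ref{thm:density} estimates the uncontaminated density with squared Hellinger error $\eps+O(\sqrt\delta)$ in time $(dk/\delta)^{O(1)}$, whenever $k$ balls of radius $\delta$ cover most of $\Gamma^\star$. Corollary \ref{cor:mixture} applies these results to the mixtures of \cite{ZS}.
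\end{enumerate}

\subsection{Related works}

\paragraph{Mean-shift contamination.}
When $\Gamma^\star$ is one point and the inliers form a majority, Model \ref{model} is the mean-shift model \cite{KG,DIKP,DIKL}. Diakonikolas, Iakovidis, Kane and Pittas \cite{DIKP} give an efficient algorithm for it. They downweight observations by their norms and reduce the dimension repeatedly using second moments. Our primitive carries this idea from $\R^d$ to spaces of polynomial features of growing degree. For minority inliers, the best earlier bounds that we know are those for unrestricted outliers \cite{DKS,KSS}.

\paragraph{Implicit moment tensors.}
Li and Liu \cite{LL} introduced the order-by-order projection of moment tensors that we use. They cluster $k$ spherical Gaussians in polynomial time at separation $(\log k)^{1/2+\gamma}$. Diakonikolas and Kane \cite{DK} generalize the method and treat means in a ball of radius $O(\sqrt{\log k})$. Tuan and Hiep \cite{TH} obtain polynomial-time density estimation for Gaussian location mixtures by combining a cover with local Hermite expansions, a plan that Section \ref{sec:mixture} also follows. These results concern finite mixtures. The projections in \cite{LL,DK} rely on moment matrices of rank at most $k$, whereas in Model \ref{model} these matrices may have full rank or fail to exist. The need for separation of order $\sqrt{\log k}$ in finite mixtures was shown in \cite{RV}.

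\paragraph{Other tools.}
We use Gaussian cloning \cite{BBH}, tensor trains \cite{Os}, Lepski's method \cite{Le}, and the optimality condition for likelihoods over convex classes \cite{Li}. Densities that are positive semidefinite quadratic forms in fixed features appear in \cite{RC}, and are fitted to Gaussian mixtures in \cite{PSD}.

\subsection{Organization}
Section \ref{sec:prelim} collects preliminaries. Section \ref{sec:main} presents the primitive, the list decoder and the lower bound. Section \ref{sec:mixture} treats density estimation and mixtures. The proofs for these two sections are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\norm\cdot$ for the Euclidean norm of a vector or tensor, $B(\mu,r)$ for a closed ball, and $\varphi$ for the standard Gaussian density. The letter $C$ denotes a universal constant that may change between occurrences. The squared Hellinger distance is $d_H^2(p,q)=1-\int\sqrt{pq}$. Running times count real arithmetic operations. We assume access to Gaussian and uniform random numbers, elementary functions and exact eigendecompositions.

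\subsection{Gaussian facts}
Let $\xi,g$ be independent standard Gaussian vectors. We use three standard facts.
\begin{itemize}
\item[(G1)] If $f$ is $1$-Lipschitz, then $\E e^{f(\xi)-\E f(\xi)}\le e^{1/2}$ and $\Pr[f(\xi)>\E f(\xi)+s]\le e^{-s^2/2}$ \cite[Theorems 5.5 and 5.6]{BLM}.
\item[(G2)] If $f$ is a polynomial of degree at most $D$, then $(\E f(\xi)^2)^{1/2}\le e^D\,\E|f(\xi)|$ \cite[Theorem 9.22 and Section 11.1]{OD}.
\item[(G3)] The Hermite tensors $H_j(y)=\E(y+\mathrm ig)^{\otimes j}$ satisfy $e^{\ip xy-\norm x^2/2}=\sum_j\ip{x^{\otimes j}}{H_j(y)}/j!$. For tensors $T_j$ of order $j$,
\[
\E\Big(\sum_j\ip{T_j}{H_j(\xi)}\Big)^2\le\sum_jj!\norm{T_j}^2,\qquad
\E\Big|\sum_j\ip{T_j}{(\xi+\mathrm ig)^{\otimes j}}\Big|^2\le\sum_j2^jj!\norm{T_j}^2 .
\]
\end{itemize}

We call independent vectors with law $\cN(z,I)$ \emph{views} of $z$.

\begin{lemma}[Cloning]\label{lem:clone}
Let $y\sim\cN(x,I)$ and $z=(x-c)/\rho$, with $c$ and $\rho$ known. If $T\theta^2\le\rho^2$, one can generate $T$ views of $\theta z$ from $y$.
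\end{lemma}
\begin{proof}
Draw independent standard Gaussians $g_0,\dots,g_T$, and let $\bar g$ be the mean of $g_1,\dots,g_T$. The vectors
$a_i=\theta(y-c)/\rho+(1/T-\theta^2/\rho^2)^{1/2}g_0+g_i-\bar g$
are jointly Gaussian, with mean $\theta z$ and cross-covariances $\delta_{ii'}I$.
\end{proof}

\begin{lemma}[Nearest candidate]\label{lem:nn}
Fix $x$ and a finite set $\cL$. With probability at least $1-\zeta$, the point $\hat c\in\cL$ nearest to $x+\xi$ satisfies $\norm{\hat c-x}\le\dist(x,\cL)+2s$, where $s=\sqrt{2\log(|\cL|/\zeta)}$.
\end{lemma}
\begin{proof}
Let $c^*\in\cL$ be nearest to $x$. With the stated probability, $\ip\xi{c-c^*}\le s\norm{c-c^*}$ for all $c\in\cL$. Then
$\norm{\hat c-x}^2-\norm{c^*-x}^2\le2\ip\xi{\hat c-c^*}\le2s(\norm{\hat c-x}+\norm{c^*-x})$.
\end{proof}

\subsection{Tensor trains}
A \emph{train} of order $j$ is a matrix $P_j$ with $d^j$ columns, defined by $P_0=1$ and $P_i=U_i(P_{i-1}\otimes I_d)$, where each $U_i$ has orthonormal rows. Thus $P_j$ has orthonormal rows. Only the $U_i$ are stored. For $\ba=(a_1,\dots,a_j)\in(\R^d)^j$, put
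\[
P_j[\ba]=P_j(a_1\otimes\dots\otimes a_j),\qquad
S(\ba)=P_j\Big(\bigotimes_{i=1}^j(a_ia_i^\top+I)\Big)P_j^\top .
\]
Both are computed in time polynomial in the stored size. For example, $S(\ba)$ results from the recursion $S\gets U_i(S\otimes(a_ia_i^\top+I))U_i^\top$. We abbreviate $S(z,\dots,z)$ to $S(z)$.

\section{List decoding via latent moment reweighting}\label{sec:main}

The method has three layers.
\begin{enumerate}
\item Each observation is cloned. Some views determine a weight, and the others estimate a moment. The weighted estimate is then unbiased for a moment of a reweighted \emph{signal} law, so its mean is positive semidefinite. This is where we use that the outliers carry noise.
\item The weights force an $m\times m$ moment matrix of order $2j$ to have trace $e^{O(j)}\sqrt m$. For large $m$, half of its eigenvalues are therefore negligible. This replaces the low-rank assumption.
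\item The gradient of the logarithm of a compressed moment polynomial moves a candidate center toward a cluster by a constant fraction of their distance.
\end{enumerate}

\subsection{The reweighting primitive}

\begin{definition}[Admissible function]
A function $F:(\R^d)^s\to(0,\infty)$ is \emph{admissible} if, as a function of any one argument $a$ with the others fixed, it has the form $\kappa+\Tr(A(aa^\top+I))$ with $\kappa\ge0$ and $A\succeq0$.
\end{definition}

Noise cannot make such a function much smaller, however large the signal is.

\begin{lemma}[Reciprocal bound]\label{lem:recip}
If $F$ is admissible, then $\norm{\nabla_{a_i}\log F}\le1$ for each $i$. If $a_1,\dots,a_s$ are views of any $z\in\R^d$, then
\[
\E\frac1{F(a_1,\dots,a_s)}\le\frac{e^s}{F(z,\dots,z)} .
\]
\end{lemma}

Fix a center $c$ and a scale $\rho$, and write $z=(x-c)/\rho$. Let $P$ be a train of order $j\ge1$ with $m$ rows, where $4j\le\rho^2$. Clone one observation into four $j$-tuples $\ba,\bb,\ba',\bb'$ of views of $z$, and define
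\begin{equation}\label{eq:X}
w=\frac1{1+\Tr(S(\ba)S(\bb))/m},\qquad X=w\,P[\ba']\,P[\bb']^\top,\qquad \bar w(z)=\E[w\mid z].
\end{equation}

\begin{lemma}[Reweighted moment matrix]\label{lem:weights}
For every $\Gamma$, the matrix $M=\E X$ exists and equals $\E[\bar w(z)(Pz^{\otimes j})(Pz^{\otimes j})^\top]$. Moreover,
\[
\bar w(z)\ge10^{-j}\ \text{ if }\norm z\le1,\qquad \Tr M\le\tfrac12e^{2j}\sqrt m,\qquad \E\norm X_F^2\le e^{2j}m^2 .
\]
\end{lemma}

\begin{algorithm}[Moment compression]\label{alg:compress}
\emph{Input:} center $c$, order $t\ge1$, scale $\rho\ge2\sqrt t$, and $\eta,\zeta\in(0,1)$.

Set $m_0=\lceil(11t\,10^t/\eta)^4\rceil$ and $P_0=1$. For $j=1,\dots,t$:
\begin{enumerate}
\item Set $P\gets P_{j-1}\otimes I_d$.
\item While $P$ has $m>m_0$ rows, perform a \emph{halving step}. Average $(X+X^\top)/2$ over $\lceil e^{2t}m^4td/\zeta\rceil$ fresh observations to get $\widehat M$. Let the rows of $V$ be orthonormal eigenvectors for its $\lceil m/2\rceil$ largest eigenvalues, and set $P\gets VP$.
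\item Output $P_j\gets P$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Compression for an arbitrary signal law]\label{thm:compress}
Algorithm \ref{alg:compress} uses $(de^t/(\eta\zeta))^{C}$ observations and operations, and each $P_j$ has at most $m_0$ rows. Define
\[
\Delta_j(u,z)=\ip uz^j-\ip{P_ju^{\otimes j}}{P_jz^{\otimes j}} .
\]
For every $\Gamma$, with probability at least $1-\zeta$,
\begin{equation}\label{eq:kernel}
\E_z\big[\mathbf 1\{\norm z\le1\}\,\Delta_j(u,z)^2\big]\le\eta^2\qquad\text{for all }j\le t\text{ and all }\norm u\le1 .
\end{equation}
\end{theorem}

\subsection{Contraction of the center updates}

Fix $\alpha\in(0,1/2]$ and set
\begin{equation}\label{eq:param}
t=\lceil\log(1/\alpha)\rceil,\qquad\eta=8^{-t}\sqrt\alpha/4 .
\end{equation}
Then $m_0\le e^{C_1t}$ for a universal $C_1$. Define the universal constants $\Theta=16e^{(C_1+3)/2}$ and $\lambda=1/(2\Theta)$.

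\begin{definition}[Proposal]
Let $R\ge\Theta\sqrt t$, and let $P_t$ come from Algorithm \ref{alg:compress} with center $c$ and scale $\rho=2R$. Draw $\theta$ uniformly from $[0,\Theta]$, and clone a fresh observation into $t$ views $\ba$ of $\theta z$. The \emph{proposal} is
\[
c'=c+2\lambda R\,v,\qquad v=\frac1t\sum_{i=1}^t\nabla_{a_i}\log\Tr S(\ba).
\]
\end{definition}

The gradients are computable in polynomial time, since $\Tr S$ is quadratic in each view.

\begin{lemma}[Contraction]\label{lem:contract}
Suppose that $\Gamma(B(\mu,r))\ge\alpha$, $R\ge\max\{\Theta\sqrt t,4r/\lambda^2\}$, and $R/2\le\norm{\mu-c}\le R$. If \eqref{eq:kernel} holds, then a proposal satisfies $\norm{c'-\mu}\le(1-\lambda^2)R$ with probability at least $\alpha\lambda/2$.
\end{lemma}

\subsection{Global finite-sample analysis}

For universal constants $C_2,C_3$ chosen in the proof, let
\[
n_i=\lceil C_2(t+i)/\alpha\rceil,\qquad R_i=C_3(r+\sqrt t)(1-\lambda^2/2)^{-i},
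\]
and let $J\ge0$ be the least integer with $R_J\ge r+\sqrt{2d}$.

\begin{algorithm}[List decoding]\label{alg:list}
\emph{Input:} mass $\alpha\in(0,1/2]$ and radius $r\ge0$.
\begin{enumerate}
\item Let $\cL_J$ consist of $n_J$ observations.
\item For $i=J,\dots,1$:
\begin{enumerate}
\item For each $c\in\cL_i$, run Algorithm \ref{alg:compress} with scale $2R_i$, parameters \eqref{eq:param}, and $\zeta=\alpha/(2\sum_{l\le J}n_l)$. Then draw $n_i$ proposals. Let $\cL_i'$ consist of $\cL_i$ and all these proposals.
\item Draw $n_{i-1}$ fresh observations. Let $\cL_{i-1}$ consist of their nearest points in $\cL_i'$.
\end{enumerate}
\item Map $n_0$ fresh observations to their nearest points in $\cL_0$. Call an image \emph{popular} if at least $\alpha n_0/2$ images, counted with multiplicity, lie within $4R_0$ of it. Output a maximal set $\cL$ of popular images with pairwise distances greater than $8R_0$.
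\end{enumerate}
\end{algorithm}

\begin{theorem}[List decoding in polynomial time]\label{thm:list}
Algorithm \ref{alg:list} uses $(d/\alpha)^C$ observations and operations, and $|\cL|\le2/\alpha$. For every $\Gamma$, with probability at least $1-\alpha$, all $\mu$ with $\Gamma(B(\mu,r))\ge\alpha$ satisfy
\[
\dist(\mu,\cL)\le C\big(r+\sqrt{\log(1/\alpha)}\big).
\]
\end{theorem}

The radius need not be known. Let $r_\alpha(x)=\min\{r:\Gamma(B(x,r))\ge\alpha\}$. This is the radius of the neighborhood that an oracle would use to average the $\alpha$-fraction of \emph{noiseless} signals closest to $x$.

\begin{theorem}[Denoising without a signal model]\label{thm:denoise}
For $\alpha\in(0,1/2]$, one can construct a map $\hat x:\R^d\to\R^d$ from $(d/\alpha)^C$ observations, with construction and evaluation time $(d/\alpha)^C$, that has the following property. For every $\Gamma$, with probability at least $1-\alpha$, every $x\in\R^d$ satisfies
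\[
\Pr_\xi\Big[\norm{\hat x(x+\xi)-x}\le C\big(r_\alpha(x)+\sqrt{\log(1/\alpha)}\big)\Big]\ge1-\alpha .
\]
\end{theorem}

Even with longer lists and unlimited computation, the logarithmic term remains.

\begin{theorem}[Optimality]\label{thm:lower}
For every $A\ge1$ there is $c_A>0$ such that the following holds for all small enough $\alpha$, with $d=\lfloor\frac12\log(1/\alpha)\rfloor$. Consider any procedure that uses at most $\alpha^{-A}$ observations and returns a list $\cL$ of at most $\alpha^{-A}$ points. There are $\Gamma$ and $\mu$ with $\Gamma(\{\mu\})=\alpha$ for which $\dist(\mu,\cL)\ge c_A\sqrt{\log(1/\alpha)}$ with probability at least $1/2$.
\end{theorem}

\begin{remark}[Adaptive adversaries]
Suppose $x_1,\dots,x_N$ are arbitrary points, for instance chosen after inspecting a clean sample, and independent noise is then added. An algorithm that needs $n$ observations can draw $n$ indices uniformly with replacement. Except with probability $n^2/N$, no index repeats. Its input can therefore be coupled to Model \ref{model} with $\Gamma=N^{-1}\sum_i\delta_{x_i}$. All our upper bounds hold for this empirical law, with $n^2/N$ added to the failure probability.
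\end{remark}

\section{Specialization to Gaussian mixture modeling}\label{sec:mixture}

\subsection{Density estimation without separation}

Below the resolution of Theorem \ref{thm:lower}, we estimate the density instead of the centers. Call $\Gamma^\star$ \emph{$(k,\delta)$-coverable} if some $k$ balls of radius $\delta$ together have $\Gamma^\star$-mass at least $1-\delta$.

\begin{algorithm}[Density estimation]\label{alg:density}
\emph{Input:} $k\ge1$ and $\delta\in(0,1/8]$. Put $\alpha=\delta/k$, $R=C_4\sqrt{\log(1/\alpha)}$ for a large universal $C_4$, and $t=\lceil2R^2\rceil$.
\begin{enumerate}
\item Run Algorithm \ref{alg:list} with mass $\alpha$ and radius $1$ to get $\cL$.
\item For each $c\in\cL$, run Algorithm \ref{alg:compress} with order $t$, $\rho=2\sqrt t$, $\eta=e^{-t}\alpha^3$ and $\zeta=\alpha\delta/2$. Call the resulting trains $P_{c,j}$.
\item Let $\omega=(g_1,\dots,g_T)$ consist of $T=\lceil2^t/\delta^2\rceil$ standard Gaussian vectors. For block-diagonal $A=(A_c)_{c\in\cL}\succeq0$, define
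\[
\psi_c(y,\omega)=\sqrt{\varphi(y-c)}\,\bigoplus_{j=0}^t\frac1{T\sqrt{j!}}\sum_{l=1}^T\operatorname{Re}P_{c,j}(y-c+\mathrm ig_l)^{\otimes j},\qquad
p_A=\sum_c\psi_c^\top A_c\psi_c .
\]
\item Let $D$ be the number of rows of $A$. Draw $n=\lceil CD^2/\delta^3\rceil$ fresh pairs $(y_i,\omega_i)$. By convex optimization, find $\hat A\succ0$ of trace one with
\begin{equation}\label{eq:fit}
\frac1n\sum_{i=1}^n\frac{p_A(y_i,\omega_i)}{p_{\hat A}(y_i,\omega_i)}\le1+\delta\qquad\text{for all }A\succeq0\text{ with }\Tr A\le1 .
\end{equation}
Output the density $\hat p(y)\propto\E_\omega\,p_{\hat A}(y,\omega)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Robust density estimation]\label{thm:density}
Let $\Gamma^\star$ be $(k,\delta)$-coverable, and let $p^\star=\Gamma^\star*\varphi$. Let $\Gamma$ be an $\eps$-contamination of $\Gamma^\star$, with $\eps\le1/2$ unknown. Algorithm \ref{alg:density} uses $(dk/\delta)^C$ observations and operations. For $\delta$ below a universal constant, with probability at least $1-3\delta$,
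\[
d_H^2(\hat p,p^\star)\le\eps+C\sqrt\delta ,
\]
and $\hat p$ can be sampled to total variation error $\delta$ in time $(dk/\delta)^C$.
\end{theorem}

\begin{remark}
The order $\eps$ is optimal. The law $\Gamma=\delta_0$ is an $\eps$-contamination of both $\delta_0$ and $(1-\eps)\delta_0+\eps\delta_a$. For large $\norm a$, the two noisy densities are at squared Hellinger distance at least $\eps/2$.
\end{remark}

\subsection{Heteroscedastic low-rank mixtures}

\begin{corollary}\label{cor:mixture}
Let $\Gamma^\star=\sum_{j=1}^K\pi_j\cN(\mu_j,\Sigma_j)$, with arbitrary means and $\Tr\Sigma_j\le\kappa$. The algorithms below are given the bounds that appear in their guarantees.
\begin{enumerate}
\item Let $\Gamma=(1-\eps)\Gamma^\star+\eps Q$, with any $Q$ and any $\eps<1$, and put $\alpha=(1-\eps)\min_j\pi_j/2$. In time $(d/\alpha)^C$ one can compute at most $2/\alpha$ points such that, with probability at least $1-\alpha$, each $\mu_j$ is within $C\sqrt{\kappa+\log(1/\alpha)}$ of one of them.
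\item Let $\operatorname{rank}\Sigma_j\le q$, and let $\Gamma$ be any $\eps$-contamination of $\Gamma^\star$ with $\eps\le1/2$. Then the guarantee of Theorem \ref{thm:density} holds in time $(dK/\delta)^C((2+\kappa)/\delta)^{Cq}$.
\end{enumerate}
\end{corollary}

Theorem \ref{thm:density} also applies when the clean signals lie on a Lipschitz image of a set of bounded dimension, such as the tomographic projections of a smooth volume.

\section{Conclusions}

Once outliers pass through the same Gaussian noise as the inliers, every heavy cluster can be located at the optimal resolution in polynomial time, whatever the rest of the signal law is. Mixtures with many components can then be learned globally with a constant fraction of outliers.

The adversary here is weaker than that of \cite{ZS}. For list decoding, the lower bound of \cite{DKS} indicates that some restriction is needed. Our exponents are large, we have run no experiments, and the density estimate is not itself a mixture. Open questions include practical exponents, total variation error $O(\eps)$, and a milder dependence on the rank.

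\appendix
\section{Supplementary proofs}\label{app}

\subsection{Supplementary proofs for the reweighting primitive}

\begin{proof}[Proof of Lemma \ref{lem:recip}]
Fix all arguments but one, so that $F(a)=\kappa+a^\top Aa+\Tr A$. Since $A^2\preceq(\Tr A)A$,
\[
\norm{\nabla F(a)}=2\norm{Aa}\le2\sqrt{\Tr A\cdot a^\top Aa}\le F(a).
\]
Thus $\log F$ is $1$-Lipschitz. Applying (G1) to $\pm\log F(z+\cdot)$ and multiplying gives
\[
\E F(z+\xi)\cdot\E\frac1{F(z+\xi)}\le e .
\]
Also $\E F(z+\xi)=F(z)+\Tr A\ge F(z)$, so $\E[1/F(z+\xi)]\le e/F(z)$. Apply this to the $s$ independent views, one at a time.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Let $F=1/w$. With the other views fixed, $\Tr(S(\ba)S(\bb))$ is a linear functional of $a_ia_i^\top+I$ that is nonnegative on positive semidefinite matrices. The same holds for each $b_i$. Hence $F$ is admissible. Writing $\sigma=\norm{S(z)}_F$, Lemma \ref{lem:recip} gives, for every $z$,
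\begin{equation}\label{eq:wbar}
\bar w(z)\le\frac{e^{2j}}{1+\sigma^2/m}.
\end{equation}

If $\norm z\le1$, then $\E[S(\ba)\mid z]=P(zz^\top+2I)^{\otimes j}P^\top\preceq3^jI_m$. Thus $\E[F\mid z]\le1+9^j\le10^j$, and Jensen's inequality gives $\bar w(z)\ge10^{-j}$.

Given $z$, the three factors of $X$ are independent, and
\[
\E[P[\ba']\mid z]=Pz^{\otimes j},\qquad \E[\norm{P[\ba']}^2\mid z]=\Tr S(z)\le\sqrt m\,\sigma .
\]
Since $w^2\le w$, \eqref{eq:wbar} gives $\E[\norm X_F^2\mid z]\le\bar w(z)m\sigma^2\le e^{2j}m^2$. In particular, $M$ exists and has the stated form. Finally, $(Pz^{\otimes j})(Pz^{\otimes j})^\top\preceq S(z)$, so $\norm{Pz^{\otimes j}}^2\le\sigma$. Therefore
\[
\Tr M\le e^{2j}\sup_{\sigma\ge0}\frac\sigma{1+\sigma^2/m}=\tfrac12e^{2j}\sqrt m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compress}]
Every train has at most $m_0d$ rows, and there are at most $t\lceil\log_2d\rceil\le td$ halving steps. This gives the cost. Condition on the past at each step. By Lemma \ref{lem:weights} and Markov's inequality, $\norm{\widehat M-M}_F\le1/m$ except with probability $\zeta/(td)$. Assume this bound at every step.

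Consider a step at order $i$. Let the rows of $V_\perp$ be the discarded eigenvectors, and put $Q=V_\perp P$. Since $M\succeq0$, all but its $\lceil m/2\rceil$ largest eigenvalues are at most $2\Tr M/m\le e^{2i}/\sqrt m$. By Weyl's inequality, every vector $b$ in the row space of $V_\perp$ with $\norm b\le1$ satisfies
\[
b^\top Mb\le e^{2i}/\sqrt m+2/m\le10^i/\sqrt m .
\]
Take $b=V_\perp^\top Qu^{\otimes i}$ and use the lower bound on $\bar w$. This gives
\begin{equation}\label{eq:step}
\E_z\big[\mathbf 1\{\norm z\le1\}\ip{Qu^{\otimes i}}{Qz^{\otimes i}}^2\big]\le100^t/\sqrt m\qquad\text{for all }\norm u\le1 .
\end{equation}

The step subtracts $Q^\top Q$ from $P^\top P$. Telescoping over the steps, we obtain
\[
\Delta_j(u,z)=\sum_{i\le j}\ \sum_{Q\text{ of order }i}\ip{Qu^{\otimes i}}{Qz^{\otimes i}}\ip uz^{j-i}.
\]
At a fixed order, the successive values of $m$ exceed $m_0$, and each is at most $2/3$ of the previous one. By \eqref{eq:step} and the triangle inequality, the square root of the left side of \eqref{eq:kernel} is at most
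\[
t\,10^tm_0^{-1/4}\sum_{l\ge0}(2/3)^{l/4}\le11t\,10^tm_0^{-1/4}\le\eta .\qedhere
\]
\end{proof}

\subsection{Supplementary proofs for contraction of the center updates}

\begin{proof}[Proof of Lemma \ref{lem:contract}]
Let $u=(\mu-c)/\norm{\mu-c}$. Since $r\le R/4$, every $x\in B(\mu,r)$ has $\norm z\le1$ and $\ip uz\ge1/8$. By \eqref{eq:kernel}, the points of this ball with $|\Delta_t(u,z)|>8^{-t}/2$ have mass at most $4\cdot64^t\eta^2=\alpha/4$. Hence a subset of the ball of mass at least $\alpha/2$ satisfies
\begin{equation}\label{eq:signal}
\norm{P_tz^{\otimes t}}\ge\ip{P_tu^{\otimes t}}{P_tz^{\otimes t}}\ge8^{-t}/2\ge16^{-t}.
\end{equation}
Condition on the signal of the fresh observation being such a point $x$.

The function $G=\Tr S$ is admissible. Let
\[
h(\theta)=\E\log G(\theta z+\xi_1,\dots,\theta z+\xi_t).
\]
Jensen's inequality gives $h(0)\le\log(2^tm_0)\le(C_1+1)t$. By \eqref{eq:signal}, $G(\Theta z,\dots,\Theta z)\ge(\Theta/16)^{2t}$. Using $\E\log G\ge-\log\E[1/G]$ and Lemma \ref{lem:recip}, we get
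\[
h(\Theta)\ge2t\log(\Theta/16)-t=(C_1+2)t .
\]
The gradient of $\log G$ is bounded, so we may differentiate under the expectation: $h'(\theta)=t\,\E[\ip vz\mid\theta]$. Averaging over $\theta$ gives
\[
\E\ip vz=\frac{h(\Theta)-h(0)}{t\Theta}\ge2\lambda .
\]
Lemma \ref{lem:recip} gives $\norm v\le1$, so $\ip vz\le1$. Therefore $\ip vz\ge\lambda$ with probability at least $\lambda$.

On this event, $\norm{z-\lambda v}^2\le\norm z^2-\lambda^2$. Hence $\norm{x-c'}^2\le(R+r)^2-4\lambda^2R^2$, and
\[
\norm{\mu-c'}\le r+(R+r)-\frac{2\lambda^2R^2}{R+r}\le R+2r-\tfrac32\lambda^2R\le(1-\lambda^2)R .\qedhere
\]
\end{proof}

\subsection{Supplementary proofs for global finite-sample analysis}

\begin{proof}[Proof of Theorem \ref{thm:list}]
We choose $C_2$ first, large in terms of $\lambda$. We then choose $C_3$ so that, for all $i\ge0$,
\begin{equation}\label{eq:C3}
R_i\ge\Theta\sqrt t,\qquad 2r+2\sqrt{2\log(8n_i^2)}\le\lambda^2R_i/2 .
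\end{equation}
This is possible because $\log n_i\le C(t+i)$, whereas $R_i$ grows geometrically. In particular, $R_i\ge4r/\lambda^2$.

We have $J\le C\log(2d)$ and $e^t\le e/\alpha$, so the cost follows from Theorem \ref{thm:compress}. The balls of radius $4R_0$ around the output points are disjoint, and each contains at least $\alpha n_0/2$ images. Thus $|\cL|\le2/\alpha$.

Fix a maximal family of disjoint balls of radius $r$ and mass at least $\alpha$. It has at most $1/\alpha$ members. Every ball of this radius and mass meets one of them, so it suffices to locate their centers. Let $\mu$ be such a center. We show by downward induction that $\dist(\mu,\cL_i)\le R_i$. With probability at least $1-\alpha/2$, all calls to Algorithm \ref{alg:compress} satisfy \eqref{eq:kernel}. The other failure probabilities below are conditional on the past.

\emph{Initialization.} By Markov's inequality, an observation lies within $r+\sqrt{2d}$ of $\mu$ with probability at least $\alpha/2$. The claim for $i=J$ therefore fails with probability at most $e^{-\alpha n_J/2}$.

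\emph{Proposals.} Let $c\in\cL_i$ be within $R_i$ of $\mu$. Either $\norm{c-\mu}<R_i/2$, or Lemma \ref{lem:contract} applies. In both cases $\dist(\mu,\cL_i')\le(1-\lambda^2)R_i$, except with probability $e^{-\alpha\lambda n_i/2}$.

\emph{Pruning.} We have $|\cL_i'|\le2n_i^2$. Apply Lemma \ref{lem:nn} with $\zeta=1/4$. With probability at least $3\alpha/4$, a fresh observation has its signal in $B(\mu,r)$ and selects a point $\hat c$ with
\[
\norm{\hat c-\mu}\le(1-\lambda^2)R_i+2r+2\sqrt{2\log(8n_i^2)}\le R_{i-1},
\]
where we used \eqref{eq:C3}. Pruning thus fails with probability at most $e^{-3\alpha n_{i-1}/4}$.

\emph{Last step.} In the same way, each image lies in $B(\mu,2R_0)$ with probability at least $3\alpha/4$. By the Chernoff bound, at least $\alpha n_0/2$ images do so, except with probability $e^{-\alpha n_0/24}$. All of these are popular, so $\dist(\mu,\cL)\le10R_0$ by maximality.

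Since $\alpha n_i\ge C_2(t+i)$ and $\alpha\ge e^{-t}$, these failure probabilities sum to at most $\alpha/2$ over all rounds and centers when $C_2$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:denoise}]
Let $r_i=2^i\sqrt t$ and $\alpha_i=2^{-i-2}\alpha$, with $t$ as in \eqref{eq:param}. Let $L\ge0$ be least with $r_L\ge\sqrt d$. For $i<L$, run Algorithm \ref{alg:list} with mass $\alpha_i$ and radius $r_i$, and let $\hat x_i(y)$ be the point of the resulting list nearest to $y$. If that list is empty, or if $i=L$, put $\hat x_i(y)=y$. The total cost is $(d/\alpha)^C$, and all runs succeed with probability at least $1-\alpha/2$.

Assume that they do, and fix $x$. Let $i^*$ be the least index with $r_{i^*}\ge r_\alpha(x)$ or $i^*=L$. Note that $\log(1/\alpha_i)\le Cr_i^2$. Apply Lemma \ref{lem:nn} with $\zeta=\alpha_i$ for $i<L$, and (G1) to $\norm\xi$ for $i=L$. For a universal $C'$, with probability at least $1-\alpha$,
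\[
\norm{\hat x_i-x}\le C'r_i\qquad\text{for all }i^*\le i\le L .
\]
Define $\hat x=\hat x_{\hat\imath}$, where $\hat\imath$ is the least $i$ such that $\norm{\hat x_i-\hat x_j}\le2C'r_j$ for all $j\ge i$. On the event above, $\hat\imath\le i^*$, so $\norm{\hat x-x}\le3C'r_{i^*}$. Finally, $r_{i^*}\le\max\{\sqrt t,2r_\alpha(x)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We hide an atom by moment matching. Let $\gamma=\cN(0,I_d)$, and let $\mathcal K_j$ be the reproducing kernel of the degree-$j$ Hermite space in $L^2(\gamma)$. For $\norm u\le\sqrt d$, Mehler's formula gives
\begin{equation}\label{eq:mehler}
\sum_j2^{-j}\mathcal K_j(u,u)=(4/3)^{d/2}e^{\norm u^2/3}\le2^d .
\end{equation}
By Cauchy--Schwarz and (G2), every polynomial $f$ of degree at most $d$ satisfies
\[
|f(u)|\le2^d\norm f_{L^2(\gamma)}\le(2e)^d\norm f_{L^1(\gamma)}\le\alpha^{-1}\norm f_{L^1(\gamma)}.
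\]
The Hahn--Banach theorem gives a function $g_u$ with $|g_u|\le1/\alpha$ and $\int fg_u\,d\gamma=f(u)$ for all such $f$. Hence $\nu_u=\alpha\delta_u+(1-\alpha g_u)\gamma$ is a probability measure. It has the same moments as $\gamma$ up to degree $d$.

Put $\tau=e^{-4A}/4$, and let $\Gamma_u$ be the law of $\sqrt\tau\,v$ for $v\sim\nu_u$. It has an atom of mass $\alpha$ at $\mu=\sqrt\tau\,u$. The law of $y/\sqrt{1+\tau}$ is obtained from $\nu_u$ by multiplying the degree-$j$ Hermite component by $(\tau/(1+\tau))^{j/2}$. The components of degrees $1,\dots,d$ vanish. By \eqref{eq:mehler}, the $\chi^2$-divergence of this law from $\gamma$ is at most
\[
2\sum_{j>d}\tau^j\mathcal K_j(u,u)+2\tau^d\norm{\alpha g_u}_{L^2(\gamma)}^2\le4(4\tau)^d=4e^{-4Ad}.
\]
For small $\alpha$ we have $\alpha^{-A}\le e^{3Ad}$. Uniformly in $u$, the whole sample is therefore within $o(1)$ in total variation of a sample from $\cN(0,(1+\tau)I)$.

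Under this reference law, the list does not depend on $u$. For $u$ uniform in $B(0,\sqrt d)$, a volume comparison shows that $\dist(\mu,\cL)\le e^{-4A}\sqrt{\tau d}$ has probability at most $e^{3Ad}e^{-4Ad}=o(1)$. Thus this probability is $o(1)$ for some fixed $u$, and it remains $o(1)$ under $\Gamma_u$.
\end{proof}

\subsection{Supplementary proofs for Gaussian mixture modeling}

\begin{proof}[Proof of Theorem \ref{thm:density}]
Integrals over $(y,\omega)$ use Lebesgue measure in $y$ and the Gaussian law in $\omega$. We regard densities in $y$ as functions on this product space.

\emph{Step 1: the surviving inliers.}
The minimum $\Gamma\wedge\Gamma^\star$ has mass at least $1-\eps$. Split the union of the covering balls into at most $k$ disjoint cells, one inside each ball. Let $\Gamma_0$ be the restriction of $\Gamma\wedge\Gamma^\star$ to the cells where it has mass at least $\alpha$. Its total mass $s$ satisfies $s\ge1-\eps-2\delta\ge1/4$. Let $\pi_l$ be the masses of these cells and $\mu_l$ the centers of their balls. Put
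\[
p_0=s^{-1}\Gamma_0*\varphi,\qquad p_1=s^{-1}\sum_l\pi_l\varphi(\cdot-\mu_l).
\]
Then $\int|p_0-p_1|\le\delta$. Both $p^\star$ and the observed density $\Gamma*\varphi$ are at least $sp_0$.

With probability at least $1-2\delta$, steps 1 and 2 of the algorithm succeed. Assume that they do. For large $C_4$, each $\mu_l$ is then within $R-1$ of some $c\in\cL$, and $2^{-t}\le\delta^2$.

\emph{Step 2: the features capture each component.}
Fix such a pair $\mu=\mu_l$ and $c$, and translate so that $c=0$. Define
\[
\Phi(x)=e^{-\norm x^2/8}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{2^j\sqrt{j!}} .
\]
Then $\ip{\Phi(x)}{\Phi(x')}=e^{-\norm{x-x'}^2/8}$, so $\Phi$ has unit norm and is $\frac12$-Lipschitz. Let $\Pi$ be the orthogonal projection that acts as $P_{c,j}^\top P_{c,j}$ in orders $j\le t$ and as zero in higher orders. Put
\[
\beta=\norm{(I-\Pi)\Phi(\mu)},\qquad f(x)=\ip{(I-\Pi)\Phi(\mu)}{\Phi(x)} .
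\]
For $x\in B(\mu,\delta)$ we have $\norm x\le R\le\rho$. Since $\rho^2/4=t\ge2R^2$,
\[
|f(x)|\le\sum_{j\le t}\frac{t^j}{j!}\big|\Delta_j(\mu/\rho,x/\rho)\big|+\sum_{j>t}\frac{(R^2/4)^j}{j!},
\]
and the second sum is at most $2^{-t}$. The ball has $\Gamma$-mass at least $\alpha$. By \eqref{eq:kernel}, it contains a point $x$ with $|f(x)|\le e^t\eta/\sqrt\alpha+2^{-t}\le2\delta^2$. Hence $\beta^2=f(\mu)\le2\delta^2+\beta\delta/2$, which gives $\beta\le2\delta$.

By (G3), the map
\[
W:(T_j)_j\longmapsto\sqrt{\varphi(y)}\sum_j\ip{T_j}{H_j(y)}/\sqrt{j!}
\]
is a contraction into $L^2$, and $W\Phi(\mu)=\sqrt{\varphi(\cdot-\mu)}$. Let $a=(a_j)_{j\le t}$ have norm at most one. The mean of $\ip a{\psi_c}$ over $\omega$ is the image of $(P_{c,j}^\top a_j)_j$ under $W$. By the last inequality in (G3), its fluctuation has squared $L^2$ norm at most $2^t/T\le\delta^2$. It follows that
\begin{equation}\label{eq:mass}
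\int p_A\le(1+\delta^2)\Tr A\qquad\text{for all }A\succeq0 .
\end{equation}
Let $a^{(l)}$ be the coordinate vector of $\Pi\Phi(\mu_l)$, placed in block $c$. Then $\ip{a^{(l)}}{\psi_c}$ is within $3\delta$ of $\sqrt{\varphi(\cdot-\mu_l)}$ in $L^2$. The matrix $A^*=s^{-1}\sum_l\pi_la^{(l)}a^{(l)\top}$ has trace at most one. By Cauchy--Schwarz and Step 1,
\begin{equation}\label{eq:approx}
\int|p_{A^*}-p_0|\le8\delta .
\end{equation}

\emph{Step 3: the convex program.}
Let $B_i$ be the matrix $\bigoplus_c\psi_c\psi_c^\top$ at $(y_i,\omega_i)$, normalized to have trace one. This is possible because the order-zero coordinates are positive. Condition \eqref{eq:fit} says that the convex function
\[
\Lambda(A)=\lambda_{\max}\Big(\frac1n\sum_i\frac{B_i}{\Tr(AB_i)}\Big)
\]
is at most $1+\delta$ at $\hat A$. A maximizer $A_1$ of $\sum_i\log\Tr(AB_i)$ over trace-one $A\succeq0$ has $\Lambda(A_1)\le1$, by first-order optimality. Hence $\Lambda\le1+\delta/2$ at $(1-\delta/4)A_1+\delta I/(4D)$. On the set $\{A\succeq\delta I/(4D),\ \Tr A=1\}$, the function $\Lambda$ is $(4D/\delta)^2$-Lipschitz. Projected subgradient descent therefore finds $\hat A$ in time polynomial in $n$, $D$ and $1/\delta$. Since $t\le C\log(k/\delta)$, both $D$ and $T$ are at most $(k/\delta)^C$.

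\emph{Step 4: the error.}
The sets $\{p_{A^*}>b\,p_A\}$, as $b$ and $A$ vary, are positivity sets of functions in a linear space of dimension at most $D^2$. Their VC dimension is thus at most $D^2$. For a class of VC dimension $V$, empirical frequencies are uniformly within $C\sqrt{(V+\log(1/\delta))/n}$ of their means, with probability at least $1-\delta$ \cite[Chapters 2--4]{DL}.

Put $U=p_{A^*}/p_{\hat A}$. Integrating this uniform bound over $b\in[0,12]$ and using \eqref{eq:fit}, we get $\int(\Gamma*\varphi)\min\{U,12\}\le1+2\delta$. Since $\Gamma*\varphi\ge sp_0$, \eqref{eq:approx} yields
\[
\int p_{A^*}\min\{U,12\}\le1/s+C\delta .
\]
The arithmetic--geometric mean inequality and $s\ge1/4$ give $\min\{U,12\}\ge3/s-2s^{-3/2}U^{-1/2}$. Integrating against $p_{A^*}$, we find $\int\sqrt{p_{A^*}p_{\hat A}}\ge\sqrt s-C\delta$. By \eqref{eq:mass} and \eqref{eq:approx},
\[
\int\sqrt{p^\star p_{\hat A}}\ge\sqrt s\int\sqrt{p_0\,p_{\hat A}}\ge s-C\sqrt\delta .
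\]
Normalizing $p_{\hat A}$ divides the left side by at most $\sqrt{1+\delta^2}$. Integrating out $\omega$ cannot decrease it, by Jensen's inequality. Hence $d_H^2(\hat p,p^\star)\le\eps+C\sqrt\delta$.

\emph{Step 5: sampling.}
Draw $c$ uniformly from $\cL$, then $y\sim\cN(c,I)$ and a Gaussian $\omega$. Reweighting this law by $Z=|\cL|\,\psi_c^\top\hat A_c\psi_c/\varphi(y-c)$ gives $y$ the law $\hat p$. For small $\delta$, Step 4 and \eqref{eq:mass} show that $\E Z=\int p_{\hat A}$ lies between two positive constants. For each $c$, the weight $Z$ is a nonnegative polynomial of degree at most $2t$. So (G2) gives $\E Z^2\le C|\cL|e^{4t}$. Truncating $Z$ at $C|\cL|e^{4t}/\delta$, with a larger constant, changes the reweighted law by at most $\delta/2$ in total variation. Rejection sampling then succeeds within $(k/\delta)^C$ trials, except with probability $\delta/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mixture}]
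By Markov's inequality, component $j$ puts at least half of its mass in $B(\mu_j,\sqrt{2\kappa})$. Part 1 follows from Theorem \ref{thm:list}. Similarly, it puts mass at least $1-\delta$ in a ball of radius $\sqrt{\kappa/\delta}$ inside an affine subspace of dimension at most $q$. Thus $\Gamma^\star$ is $(k,\delta)$-coverable with $k\le K(1+2\sqrt\kappa\,\delta^{-3/2})^q$, and part 2 follows from Theorem \ref{thm:density}.
\end{proof}

\end{document}
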